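# The Reliable Facility Location Problem with Hard Capacities: Formulations and Approximation Algorithms

Claude

*Autonomous unpublished manuscript*

We consider a location problem in which facilities have hard capacities and fail independently. Once the failures are known, demand is reassigned to the surviving facilities or incurs a penalty. Service costs form a metric, and demand may be split. We give a randomized polynomial-time approximation algorithm that violates no capacity. Its ratio is an absolute constant if the failure probabilities are uniform and the capacities are arbitrary. The same holds if the capacities are uniform and the failure probabilities are arbitrary. When both are arbitrary, the ratio is $O(\log\log\log(1/p_{\min}))$, where $p_{\min}$ is the smallest positive failure probability. The constants are very large. The analysis rests on a family of small linear programs that bound the expected reassignment cost from below and from above, even when that cost comes from exponentially rare events.

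*Key words:* reliable facility location problem; hard capacities; two-stage stochastic programming; approximation algorithm

## 1. Introduction

A facility can back up a failed neighbor only if it has room for the neighbor's customers. The designer of a reliable network must therefore decide how much spare capacity to build, where to put it, and over how many sites to divide it.

Shen et al. (2011) gave a 4-approximation algorithm for the uncapacitated reliable facility location problem (URFLP) with a common failure probability. They asked whether a constant ratio is possible with site-dependent probabilities, and they named the absence of capacities as the main limitation of their models. We address both issues.

In the capacitated reliable facility location problem (CRFLP), we open a set of facilities, each at most once. The facilities then fail independently. Demand is routed to the survivors within their capacities, and each unit left unserved pays a client-specific penalty. The goal is to minimize the opening cost plus the expected service and penalty costs. Throughout, service costs are metric, demand may be split, and every client may be reassigned after the failures.

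To state the result, divide the failure probabilities that are at most $1/2$ into the *reliability classes*
$$(1/4,\,1/2],\quad (1/16,\,1/4],\quad (1/256,\,1/16],\quad\dots,\quad\text{and }\{0\}.$$
Let $L$ be the number of classes that occur in the instance. We give a randomized $O(\log(L+2))$-approximation algorithm for the CRFLP (Theorem 3). With arbitrary opening costs, demands, and penalties, it has the following guarantees.

- For arbitrary capacities and a common failure probability $p$, the ratio is a constant independent of $p$. This remains true if some facilities never fail.
- For arbitrary failure probabilities, the ratio is constant if a more reliable facility never has a smaller capacity. This covers uniform capacities, and hence the URFLP with site-dependent probabilities.
- In general, the ratio is $O(\log\log\log(1/p_{\min}))$, where $p_{\min}$ is the smallest positive failure probability. We do not obtain an absolute constant in this case.

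To our knowledge, no constant ratio was known for hard capacities under random failures, even with uniform probabilities. Our constants are far too large to serve as practical guarantees.

Capacities change the problem substantially. Without them, each client uses its nearest surviving facility, and its expected cost has a closed form. With them, one failure can start a long chain of reassignments, and distant failures compete for the same spare capacity. The objective is the expected value of a transportation problem, and it may be dominated by scenarios that ordinary sampling never sees.

Our main tool is a deterministic transportation problem in which demand must be *spread* over facilities of total reliability at least $W$. A change of measure that varies from point to point turns a dual solution of this problem into a lower bound on the expected cost, at a loss exponential in $W$. Conversely, primal solutions for $W=1,2,4,\dots$ can be combined into a backup policy that reaches level $W$ with probability exponentially small in $W$. Our rounding makes the second exponent larger than the first.

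The paper proceeds as follows. We discuss earlier work in §2. The formulations and the two bounds appear in §3. The algorithm is presented and analyzed in §4, and §5 lists open questions.

## 2. Literature Review

Snyder and Daskin (2005) studied an uncapacitated model in which each facility either never fails or fails with a common probability. Cui et al. (2010) and Aboolian et al. (2013) developed solution methods for site-dependent probabilities. The work closest to ours is Shen et al. (2011), whose algorithm uses results on fault-tolerant facility location (e.g., Swamy and Shmoys 2008). The capacitated problem has been treated by sampling and decomposition heuristics (Aydin and Murat 2013, Aydin et al. 2024). For a bounded number of adversarial failures, Chechik and Peleg (2010) gave approximation algorithms without capacities, and Cai et al. (2012) allowed soft capacities.

Hard capacities are well studied when nothing fails. Pál et al. (2001) obtained a constant ratio by local search, and Bansal et al. (2012) reduced it to $5+\varepsilon$. Dabas (2026) allows outliers and reports an earlier reduction, due to Dabas and Gupta, that removes penalties; our Lemma 1 is a reduction of that kind. An et al. (2017) gave the first LP-based constant ratio. Like them, we open the facilities with large fractional values, and then either round the others or find a violated inequality. This general scheme goes back to Carr et al. (2000).

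We use several other known techniques. Filtering and greedy clustering follow Shmoys et al. (1997), and balls are enlarged to a laminar family in the manner of Hajiaghayi et al. (2014). Lemma 3 adapts quasi-uniform sampling (Varadarajan 2010, Chan et al. 2012, Bansal and Pruhs 2012) and bitwise rounding (Lovász et al. 1986). Lemma 5 combines importance sampling in the style of Karp et al. (1989) with approximate dynamic programming (Halman et al. 2009, Gopalan et al. 2011). The outer loop is a projected gradient method (Zinkevich 2003). We prove the versions that we need. The main new ingredients are Theorems 1 and 2 and Lemma 4.

## 3. Formulations

Let $D$ be the set of clients and $F$ the set of facilities, with $n=|F|$. Client $j$ has demand $d_j$ and per-unit penalty $r_j$. Facility $i$ has opening cost $f_i$ and capacity $u_i\ge1$. The costs $c$ are symmetric and satisfy the triangle inequality; distinct points may be at distance zero. All these data are nonnegative integers. The failure probabilities $p_i\in[0,1)$ are rational, and all numbers are written in binary.

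Let $X_i=1$ if facility $i$ is operational and $X_i=0$ otherwise. These variables are independent. Put $q_i=1-p_i$, and let $a_i=q_iu_i$ be the expected capacity. For a vector $z$ and a set $T$, we write $z(T)=\sum_{i\in T}z_i$, and $\mathbf 1_T$ denotes the indicator vector of $T$.

### 3.1. Scenario-Based Model

The problem is

(CRFLP)
$$\text{minimize}\quad f(S)+C(S)\quad\text{over }S\subseteq F,$$
where $C(S)$ is the expected optimal value of the second-stage problem
$$\begin{aligned}\text{minimize}\quad&\sum_{i\in S}\sum_{j\in D}c_{ij}x_{ij}+\sum_{j\in D}r_jz_j\\ \text{subject to}\quad&\sum_{i\in S}x_{ij}+z_j=d_j\quad\forall j\in D,\\ &\sum_{j\in D}x_{ij}\le u_iX_i\quad\forall i\in S,\qquad x,z\ge0.\end{aligned}$$
We denote the optimal value of (CRFLP) by OPT.

The natural relaxation opens facility $i$ to an extent $y_i\in[0,1]$ and requires $\sum_jx_{ij}\le u_iX_iy_i$ and $x_{ij}\le d_jX_iy_i$. It is too weak for our purpose. Take one unit of demand with penalty $2^{n/8}$, and $n$ facilities at the same point with $f_i=u_i=1$ and $p_i=1/2$. By Hoeffding's inequality, the solution $y_i=4/n$ costs at most 5, whereas $\mathrm{OPT}\ge n/16$.

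It is convenient to absorb the penalties into the metric. Attach a new point $j'$ to each client $j$ by an edge of length $r_j$. Let $V$ consist of the clients, the facilities, and the new points, with shortest-path distances.

A *balance* is a vector $b\in\mathbb R^V$ with $b(V)\le0$. Its positive part is demand, and its negative part is capacity. Let $Q(b)$ be the minimum cost of transporting all the demand into the capacity. By linear programming duality,
$$Q(b)=\max_{\lambda\in\Lambda}\langle b,\lambda\rangle,\qquad \Lambda=\{\lambda\ge0:\ |\lambda_x-\lambda_{x'}|\le c_{xx'}\ \ \forall x,x'\in V\}.\tag{1}$$
Define $b^0=\sum_jd_j(\mathbf 1_j-\mathbf 1_{j'})$ and $U_S=\sum_{i\in S}u_iX_i\mathbf 1_i$.

**Lemma 1.** *The second-stage cost equals $Q(b^0-U_S)$.*

*Proof.* A second-stage solution gives a transport of the same cost, in which the unserved demand of $j$ goes to $j'$. Conversely, take an optimal transport that maximizes the total amount sent from clients to their own new points. Suppose that $j'$ receives demand from a client $k\ne j$. Then $j$ sends demand to some $x\ne j'$. Exchanging these destinations changes the unit cost by $c_{kx}-c_{kj}-c_{jx}\le0$, which contradicts the choice of transport. Hence the transport is a second-stage solution. □

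### 3.2. Linear Programming Model

We assign a *reliability* $w_i$ to each facility. If $p_i>1/2$, let $w_i=q_i$. If $0<p_i\le1/2$, let $w_i$ be the largest power of two with $p_i\le2^{-w_i}$. If $p_i=0$, let $w_i=\infty$. In all cases,
$$4^{-w_i}\le p_i\le2^{-w_i}.\tag{2}$$
The parameter $L$ is the number of distinct values $w_i\ge1$.

Fix a set $N\subseteq F$ and a deterministic balance $b$. In the algorithm, $b$ will include the realized capacities of the facilities outside $N$. For $W\ge1$, put $\omega^W_i=\min\{1,w_i/W\}$. For $y\in\mathbb R_+^N$, let $P_W(b,y)$ be the optimal value of the following program, where $x,x'\in V$ and $i\in N$.

(CRFLP-LP)
$$\begin{aligned}\text{minimize}\quad&\sum_{x,x'}c_{xx'}\phi_{xx'}+\sum_{x,i}c_{xi}g_{xi}\\ \text{subject to}\quad&b_x\le v_x+\sum_{x'}(\phi_{xx'}-\phi_{x'x}),\qquad \sum_ig_{xi}=v_x\quad\forall x,\\ &g_{xi}\le y_i\omega_i^Wv_x\quad\forall x,i,\\ &\sum_xg_{xi}\le y_ia_i\quad\forall i,\qquad \phi,g\ge0.\end{aligned}$$

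Here $y$ is data, so the program is linear. It is feasible with $v=0$. The flow $\phi$ moves demand into the capacity of $b$ or to *hubs*, which are the points with $v_x>0$. Each hub must spread its demand over sufficiently many facilities of $N$. The *radius* of a hub is $\rho_x=2\sum_ic_{xi}g_{xi}/v_x$. At least half of the flow of a hub goes to facilities within its radius.

Dualizing the constraints that contain $b_x$ and $a_i$ gives
$$P_W(b,y)=\max\ \Big\{\langle b,\lambda\rangle-\sum_iy_ia_i\mu_i\Big\}.\tag{3}$$
The maximum is over $\lambda\in\Lambda$ and $\mu\ge0$ such that $\lambda_x\le\sum_i\xi_i(c_{xi}+\mu_i)$ for every $x$ and every probability vector $\xi$ with $\xi_i\le y_i\omega_i^W$. In particular, every dual feasible solution satisfies
$$\sum_{i:\ c_{xi}+\mu_i<\lambda_x}y_i\omega_i^W<1\qquad\forall x\in V.\tag{4}$$
For every primal feasible solution and every $\lambda\in\Lambda$, we also have
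$$\langle b,\lambda\rangle\le\sum_xv_x\lambda_x+\sum_{x,x'}c_{xx'}\phi_{xx'}.\tag{5}$$
By complementary slackness, (5) is an equality for an optimal primal–dual pair.

### 3.3. Model Properties

The first property is that one solution of (CRFLP-LP) bounds the expected cost of *every* set of facilities from below.

**Theorem 1.** *Given $b$, $y\ge0$, and $W\ge1$, one can compute in polynomial time a vector $\pi\in[0,1]^N$ with $\langle\pi,y\rangle\le1/2$ such that*
$$P_W(b,12y)\,(1-\pi(O))^+\le5\cdot16^W\,\mathbb E\,Q(b-U_O)\qquad\forall O\subseteq N.$$

*Proof.* Write $\omega=\omega^W$ and $P=P_W(b,12y)$. If $P=0$, take $\pi=0$. Otherwise, let $(\phi,g,v)$ and $(\lambda,\mu)$ be optimal, and put
$$G=\langle b,\lambda\rangle=P+12\sum_iy_ia_i\mu_i .$$

*Step 1: The vector $\pi$.* Let $K=\{i\in N:\mu_i\le\lambda_i/2\}$ and $K_x=\{i\in K:c_{xi}<\lambda_x/3\}$. For $i\in K_x$, we have $c_{xi}+\mu_i\le c_{xi}+(\lambda_x+c_{xi})/2<\lambda_x$. Thus (4) gives $\sum_{i\in K_x}y_i\omega_i<1/12$.

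Put $\alpha_x=v_x\lambda_x+4\sum_{x'}c_{xx'}\phi_{xx'}$. Equality in (5) gives $\sum_x\alpha_x\le4G$. Define
$$\tilde\pi_i=\frac{a_i\lambda_i}{G}\quad(i\notin K),\qquad \tilde\pi_i=\frac{\omega_i}{G}\sum_{x:\,i\in K_x}\alpha_x\quad(i\in K),$$
and let $\pi_i=\min\{1,\tilde\pi_i\}$. The facilities outside $K$ contribute at most $2/12$ to $\langle\tilde\pi,y\rangle$, and those in $K$ contribute at most $4/12$. Hence $\langle\pi,y\rangle\le1/2$.

*Step 2: Truncation.* Fix $O$. Let $t_x$ be the smallest radius within which the facilities of $O\cap K$ around $x$ have total $\omega$-weight at least 1. This function is 1-Lipschitz or identically infinite. Put $\lambda'=\min\{\lambda,3t\}$ and $\Delta=\lambda-\lambda'\ge0$. Then $\lambda'$ is 3-Lipschitz and $\Delta$ is 4-Lipschitz. Moreover, $\Delta_x>0$ implies $\omega(O\cap K_x)\ge1$. Therefore,
$$\langle b,\Delta\rangle\le\sum_xv_x\Delta_x+\sum_{x,x'}\phi_{xx'}(\Delta_x-\Delta_{x'})\le\sum_x\alpha_x\,\omega(O\cap K_x)=G\,\tilde\pi(O\cap K).\tag{6}$$

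*Step 3: Change of measure.* We construct a random Lipschitz function that vanishes at the operational facilities of $O\cap K$ and has mean exactly $\lambda'$. Exactness is needed because $b$ has entries of both signs. Let
$$\psi_x=\min\Big\{\lambda'_x,\ \min_{i\in O\cap K:\,X_i=1}3c_{xi}\Big\},\qquad\bar\psi_x=\mathbb E\psi_x .$$
Both functions are 3-Lipschitz.

The facilities of $O\cap K$ at distance less than $\lambda'_x/3\le t_x$ from $x$ have total $\omega$-weight less than 1. Their total reliability is therefore less than $W$. By (2), they all fail with probability at least $1/\theta$, where $\theta=4^W$, and in that event $\psi_x=\lambda'_x$. Consequently,
$$\psi_x\le\lambda'_x\le\theta\bar\psi_x .$$

Define $\hat\lambda_x=\lambda'_x\psi_x/\bar\psi_x$, with $\hat\lambda_x=0$ if $\lambda'_x=0$. Then $\mathbb E\hat\lambda=\lambda'$. If $\lambda'_x,\lambda'_z>0$, then
$$\hat\lambda_x-\hat\lambda_z=(\lambda'_x-\lambda'_z)\frac{\psi_x}{\bar\psi_x}+\frac{\lambda'_z}{\bar\psi_z}(\psi_x-\psi_z)+\frac{\lambda'_z}{\bar\psi_z}\,\frac{\psi_x}{\bar\psi_x}(\bar\psi_z-\bar\psi_x).$$
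The absolute value is at most $3(2\theta+\theta^2)c_{xz}\le5\theta^2c_{xz}$. If $\lambda'_z=0$, then $\hat\lambda_x\le\theta\lambda'_x\le3\theta c_{xz}$. Thus $\hat\lambda/(5\theta^2)\in\Lambda$ in every scenario.

For $i\in O\cap K$, we have $X_i\hat\lambda_i=0$. For $i\in O\setminus K$, the variable $X_i$ is independent of $\hat\lambda$, so $\mathbb E[u_iX_i\hat\lambda_i]=a_i\lambda'_i\le G\tilde\pi_i$. By (1) and (6),
$$5\theta^2\,\mathbb E\,Q(b-U_O)\ge\langle b,\lambda'\rangle-G\,\tilde\pi(O\setminus K)\ge G(1-\tilde\pi(O)).$$
The theorem follows because $Q\ge0$, $G\ge P$, and $(1-\tilde\pi(O))^+=(1-\pi(O))^+$. □

The second property is a converse in which the base 16 is replaced by the larger base 32. Let $W_\ell=2^\ell$.

**Theorem 2.** *Let $S\subseteq N$ and $m\ge1$. Put $P_\ell=P_{W_\ell}(b,\mathbf 1_S/120)$ for $0\le\ell<m$, and $P_m=Q(b)$. Then*
$$\mathbb E\,Q(b-U_S)\le128\sum_{\ell=0}^m32^{-W_\ell}P_\ell .$$

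*Proof.* We construct a routing policy. For each level $\ell<m$, fix an optimal solution of (CRFLP-LP), with hub demands $v^\ell$. Put $v^m=0$. Note that $Q(b-v^\ell)\le P_\ell$ for every $\ell\le m$.

*Step 1: Shares.* Consider a hub $x$ of level $\ell$. Discard its flow to facilities beyond its radius, and scale the rest to a probability vector $(\xi_{xi})_{i\in S}$. Then $\xi_{xi}\le\omega_i^{W_\ell}/60$ and $\sum_xv_x^\ell\xi_{xi}\le a_i/60$. Define the *share* $\sigma^\ell_{xi}=12\xi_{xi}/q_i$. It follows that
$$\sum_xv_x^\ell\sigma^\ell_{xi}\le u_i/4,\qquad\sum_iq_i\sigma^\ell_{xi}=12.\tag{7}$$

We claim that $\mathbb E\,2^{-tX_i/q_i}\le2^{-t/3}$ whenever $0\le t\le w_i$. If $w_i=q_i<1/2$, the expectation is at most $1-t/2$. If $1\le w_i<\infty$, then (2) gives $\mathbb E\,2^{-w_iX_i}\le2^{-w_i}(2-2^{-w_i})\le2^{-w_i/3}$, and the claim follows from Jensen's inequality and $q_i\le1$. The case $w_i=\infty$ is immediate.

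Apply the claim with $t_i=60W_\ell\xi_{xi}\le w_i$. These numbers sum to $60W_\ell$, and $t_i/q_i=5W_\ell\sigma^\ell_{xi}$. By independence and Markov's inequality,
$$\Pr\Big[\sum_i\sigma^\ell_{xi}X_i<2\Big]\le2^{10W_\ell-20W_\ell}=:\delta_\ell.\tag{8}$$

*Step 2: Backup lists.* We divide the demand of $b$ into finitely many parcels. Each parcel receives one hub at each of the levels $0,\dots,k-1$, followed at some level $k\le m$ by a private reservation in the capacity of $b$.

For $\ell=0,\dots,m$, transport the parcels that have no reservation, from their original positions and at minimum cost, into the unreserved capacity of $b$ together with $v^\ell$. Split parcels as necessary. A parcel sent into the capacity of $b$ reserves that capacity. A parcel sent into $v_x^\ell$ takes $x$ as its level-$\ell$ hub. Because $v^m=0$, every parcel eventually has a reservation.

Let $T_\ell$ be the cost of this transport. The balance being transported differs from $b-v^\ell$ only by the moves of parcels to their earlier reservations. Hence (1) gives $T_\ell\le P_\ell+\sum_{k<\ell}T_k$, and so
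$$T_\ell\le\sum_{k\le\ell}2^{\ell-k}P_k.\tag{9}$$
The parcels and their lists do not depend on $X$.

*Step 3: Conflicts between levels.* All levels draw on the same facilities, and we give priority to the higher levels. For $\ell=m-1,\dots,0$, we define which facilities are *busy* and which hubs are *down*.

For $1\le k<m$, consider the parcels that have a level-$k$ hub and whose level-$(k-1)$ hub is down. Let $Y_i^k$ be the sum, over these parcels, of the parcel's size times the share of its level-$k$ hub in facility $i$.

- Facility $i$ is busy at level $\ell$ if $\sum_{k\ge\ell+2}Y_i^k>u_i/2$.
- A level-$\ell$ hub $x$ is down if the sum of $\sigma^\ell_{xi}X_i$ over the facilities not busy at level $\ell$ is less than 1.

The first definition refers only to hubs above level $\ell$, so there is no circularity. By induction, changing some $X_i$ from 0 to 1 cannot make a facility busy or bring a hub down.

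Let $\gamma_\ell$ be the largest probability that a level-$\ell$ hub is down, or 0 if there is no such hub. By (7), $\mathbb EY_i^k\le\gamma_{k-1}u_i/4$. Monotonicity and Markov's inequality give
$$\Pr[X_i=1,\ i\text{ is busy at }\ell]\le q_i\Pr[i\text{ is busy at }\ell]\le\frac{q_i}2\sum_{k>\ell}\gamma_k .$$
If $x$ is down, then either the event in (8) occurs, or the shares of $x$ in busy operational facilities sum to more than 1. By (7) and Markov's inequality, $\gamma_\ell\le\delta_\ell+6\sum_{k>\ell}\gamma_k$. Because $\delta_{\ell+1}\le\delta_\ell/1024$, downward induction yields $\gamma_\ell\le2\delta_\ell$.

*Step 4: Routing.* Send each parcel to its first hub that is not down. From there, divide it among the operational facilities that are not busy at that level, sending to each a fraction no larger than the hub's share. If all its hubs are down, the parcel uses its reservation.

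Let $\ell$ be the lowest level at which facility $i$ receives flow. Then $i$ is not busy at $\ell$, so levels $\ell+2$ and above send it at most $u_i/2$. By (7), levels $\ell$ and $\ell+1$ send it at most $u_i/4$ each. The routing is therefore feasible.

A parcel is routed at level $\ell\ge1$ with probability at most $2\delta_{\ell-1}=2\cdot32^{-W_\ell}$. Thus $32^{1-W_\ell}$ bounds this probability for every $\ell\ge0$. At a level $\ell<m$, the hub radii satisfy $\sum_xv^\ell_x\rho_x\le2P_\ell$. The expected cost is therefore at most $\sum_\ell32^{1-W_\ell}(T_\ell+2P_\ell)$. Now use (9) and $\sum_{\ell\ge k}2^{\ell-k}32^{-W_\ell}\le2\cdot32^{-W_k}$. □

## 4. Approximation Algorithms

Let $O$ be an optimal solution. We assume for now that $\mathrm{OPT}>0$. Then OPT is at least the reciprocal of the product of the denominators of the $p_i$. We can therefore choose $m\ge1$, with $W_m$ polynomial in the input length, so that
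$$128\cdot32^{-W_m}\sum_jd_jr_j\le\mathrm{OPT}.\tag{10}$$
By trying zero and the powers of two, we may also assume that we know a budget $\Gamma$ with $f(O)\le\Gamma\le2f(O)$.

Call an instance *aligned* if $p_i<p_k$ implies $u_i\ge u_k$. Put $\bar L=1$ for aligned instances and $\bar L=L$ otherwise. Let $\eta\le2^{-24}$ be a power of two with $1/\eta=\Theta(\log(\bar L+2))$; the hidden constant is fixed in Lemma 3.

The algorithm maintains a vector in $\mathcal Y=\{y\in[0,1]^F:\langle f,y\rangle\le\Gamma\}$, starting from $y=0$. Each iteration has three phases. The first two round $y$ to a candidate solution. The third updates $y$ using a scenario in which the candidate is expensive.

**Phase 1**

- Open every facility in $B=\{i:y_i>\eta\}$, and let $N=F\setminus B$.
- For each $W\in\{W_0,\dots,W_{m-1}\}$, write $\omega^W=\omega^{W+}+\omega^{W-}$ on $N$, where $\omega^{W+}$ is the indicator of $\{i\in N:w_i\ge W\}$. Let $\Omega$ be the set of distinct nonzero vectors among all the $\omega^{W+}$ and $\omega^{W-}$.
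- For each $\omega\in\Omega$, construct the cells and cores of Lemma 2.

The following notation depends on $\omega\in\Omega$. For $T\subseteq V$ and $t>0$, let
$$T[t]=\{i\in T\cap N:\ \omega_i>0,\ a_i\ge t\omega_i\},\qquad M(T,t)=\sum_{i\in T[t]}y_i\omega_i .$$
The *height* $h(T)$ is the largest $t$ with $M(T,t)\ge1/96$, or 0 if there is none. Heights are monotone under inclusion. We write $\mathrm{Ball}(x,R)$ for the closed ball of radius $R$ around $x$.

**Lemma 2.** *For every integer scale $s$, there is a set of centers, each with two subsets of $V$ called its cell and its core, such that the following hold.*

(i) *The cells of scale $s$ partition $V$, and the cores of scale $s$ are disjoint. Both lie within distance $7\cdot7^s$ of their center.*

(ii) *The cells of all scales form a laminar family, and so do the cores.*

(iii) *If $i$ lies in the cell of $z$ at scale $s$, then the core of $z$ has height at least $h(\mathrm{Ball}(i,7^s))$.*

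*These sets can be computed in polynomial time.*

*Proof.* For $s<0$, each maximal set of points at mutual distance zero is both a cell and a core, with an arbitrary center.

For $s\ge0$, scan the centers $z$ of scale $s-1$ in nonincreasing order of $h(\mathrm{Ball}(z,2\cdot7^s))$. If a center already chosen at scale $s$ is within distance $6\cdot7^s$ of $z$, attach $z$ to it. Otherwise, choose $z$. The cell of a chosen center is the union of its previous cell and the previous cells of the centers attached to it. Its core is $\mathrm{Ball}(z,2\cdot7^s)$ together with all cores of smaller scales that meet this ball.

By induction, cells have radius at most $7\cdot7^s$ and cores have radius at most $3\cdot7^s$. Chosen centers are more than $6\cdot7^s$ apart, which proves (i). The cells are nested by construction. An earlier core that meets a new core either meets its ball or, by laminarity of the earlier cores, lies inside an absorbed core. In both cases it is contained in the new core. This proves (ii).

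For (iii), let $z'$ be the center of the cell containing $i$ at scale $s-1$. Then $\mathrm{Ball}(i,7^s)\subseteq\mathrm{Ball}(z',2\cdot7^s)$, and $z$ was scanned no later than $z'$. Finally, once $7^s$ exceeds the diameter, the only cell and core is $V$. □

**Phase 2**

- Compute the set $S'\subseteq N$ of Lemma 3, and record the candidate $S=B\cup S'$.

**Lemma 3.** *In expected polynomial time, one can find $S'\subseteq N$ with $f(S')\le(6/\eta)\sum_{i\in N}f_iy_i$ such that*
$$\eta\,\omega(S'\cap T[t])\ge\frac{M(T,t)}4-\frac1{1536}\tag{11}$$
*for every $\omega\in\Omega$, every cell or core $T$ of $\omega$, and every $t>0$.*

*Proof.* For an integer $\nu\ge0$, let $N_{\omega,\nu}=\{i\in N:2^{-\nu-1}<\omega_i\le2^{-\nu}\}$. A *system of order $\nu$* is given by a vector $\omega$ and one of its two laminar families. Its ground set is $N_{\omega,\nu}$, and its *ranges* are the sets $T[t]\cap N_{\omega,\nu}$. There are polynomially many ranges in all. The *trace* of a range on a set $J$ is its intersection with $J$. We use two facts.

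(a) For $j\ge1$, a system has at most $2|J\cap N_{\omega,\nu}|$ distinct traces of size $j$ on $J$. Indeed, the nonempty sets $T\cap J\cap N_{\omega,\nu}$ form a laminar family, and the traces arising from one of them are nested.

(b) For each $\nu$, we need at most $2(\bar L+1)$ systems of order $\nu$ whose ground sets contain a given facility. There are at most $L$ distinct nonzero vectors $\omega^{W+}$, and at most one vector $\omega^{W-}$ gives the facility order $\nu$. This proves (b) when $\bar L=L$.

In an aligned instance, $w_i>w_k$ implies $a_i>a_k$. Each nonzero $\omega^{W+}$ is then the restriction of $\omega^{1+}$ to the facilities with $a_i\ge t_W$, for some $t_W$. Its height equals the height for $\omega^{1+}$ when the latter is at least $t_W$, and it is 0 otherwise. The cells and cores of $\omega^{1+}$ therefore satisfy Lemma 2 for every $\omega^{W+}$, and we use them for all these vectors. Every resulting range is a range of $\omega^{1+}$, so (b) holds with $\bar L=1$.

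We round one bit at a time. Choose $k_0$ with $n\eta2^{-k_0}\le2^{-15}$, and obtain $y'$ by rounding $y$ down on $N$ to multiples of $\eta2^{-k_0}$. Perform rounds $k=k_0,\dots,1$. In round $k$, put $\varepsilon=\eta2^{-k}$ and $\delta=2^{-15-k/4}$. Let $J$ be the set of facilities for which $y'_i$ is an odd multiple of $\varepsilon$.

A trace of order $\nu$ and size $j$ is *large* if $j\ge\delta2^{\nu/2}/\varepsilon$, and its *risk* is $e^{-\delta^2j/2}$. By (a), (b), and averaging, every nonempty $J'\subseteq J$ has an element for which the large traces on $J'$ containing it have total risk at most
$$\beta_k=4(\bar L+1)\sum_{\nu\ge0}\ \sum_{j\ge\delta2^{\nu/2}/\varepsilon}je^{-\delta^2j/2}.$$
Using approximate arithmetic, find an element with total risk at most $2\beta_k$. Place it last, remove it, and repeat. This orders $J$ as $i_1,i_2,\dots$.

Give the elements of $J$ independent uniform signs. Call $i_l$ *forced* if some large trace on $\{i_1,\dots,i_l\}$ contains $i_l$ and has sign sum less than $-\delta$ times its size. By Hoeffding's inequality, this has probability at most $2\beta_k$. Increase $y'_i$ by $\varepsilon$ if $i\in J$ is forced or has a positive sign, and decrease it by $\varepsilon$ for the other $i\in J$. The expectation of each $y'_i$ grows by a factor of at most $1+4\beta_k$.

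Consider a range $R$ of order $\nu$. If every element of $R\cap J$ is forced, then $y'(R)$ does not decrease. Otherwise, let $i_l$ be the last one that is not forced. The trace of $R$ on $\{i_1,\dots,i_l\}$ either is not large or has sign sum at least $-\delta|R\cap J|$. All later elements of $R\cap J$ move up. Since $\varepsilon|R\cap J|\le y'(R)$, the round decreases $y'(R)$ by at most $\delta y'(R)+\delta2^{\nu/2}$.

At the end, $y'\in\{0,\eta\}^N$. Let $S'$ be its support. The values of $\delta$ sum to less than $6\cdot2^{-15}$, so every outcome satisfies
$$\eta|S'\cap R|\ge y(R)/2-7\cdot2^{-15}2^{\nu/2}.$$
Multiply by $2^{-\nu-1}$ and sum over $\nu$. The additive terms total less than $12\cdot2^{-15}$, which proves (11).

Finally, $\sum_{j\ge j_0}je^{-\delta^2j/2}=O(\delta^{-4}e^{-\delta^2j_0/4})$, and hence
$$\beta_k=O(\bar L+1)\,2^k\sum_{\nu\ge0}\exp\big(-2^{-47}\,2^{k/4+\nu/2}/\eta\big).$$
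Thus $\sum_k\beta_k\le1/4$ when $1/\eta$ is a sufficiently large constant multiple of $\log(\bar L+2)$. Then $\mathbb Ef(S')\le(e/\eta)\sum_{i\in N}f_iy_i$. We repeat the procedure until the stated cost bound holds. □

The set $S'$ is chosen without knowing which facilities of $B$ fail. The next lemma shows that it works for all their states at once. In $P_W(b,12y)$, the vector $y$ is restricted to $N$.

**Lemma 4.** *For every balance $b$ and every $W\in\{W_0,\dots,W_{m-1}\}$,*
$$P_W(b,\mathbf 1_{S'}/120)\le840\,P_W(b,12y).$$

*Proof.* Let $(\lambda,\mu)$ be dual optimal for the program on the left, and let $(\phi,g,v)$ be primal optimal for the program on the right. Call a hub *expensive* if $\lambda_x>420\rho_x$. We show that
$$\sum_{x\text{ expensive}}v_x\lambda_x\le\frac1{120}\sum_{i\in S'}a_i\mu_i.\tag{12}$$
Given (12), formulas (3) and (5) bound the left side of the lemma by $\sum c_{xx'}\phi_{xx'}+420\sum_xv_x\rho_x$, which is at most its right side.

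Let $x$ be expensive. For some $\omega\in\{\omega^{W+},\omega^{W-}\}$, the set $F_x=\{i\in N:\omega_i>0,\ c_{xi}\le\rho_x\}$ receives flow at least $v_x/4$ from $x$. Let $s$ be the integer with $30\cdot7^s\le\lambda_x<210\cdot7^s$. Then $2\rho_x\le7^s$. Group the expensive hubs by the pair $(\omega,s)$, and fix one group $Z$. For a center $z$ of scale $s$, denote its cell by $T_z$, its core by $T'_z$, and the height of its core by $h_z$.

We first bound the demand of $Z$. By the definition of height, the facilities of $F_x$ with $a_i/\omega_i>h(F_x)$ satisfy $\sum y_i\omega_i<1/96$. They receive less than $v_x/8$ from $x$. The set $F'_x$ of the remaining facilities of $F_x$ thus receives at least $v_x/8$.

If $i\in F'_x\cap T_z$, then $F_x\subseteq\mathrm{Ball}(i,7^s)$, and Lemma 2(iii) gives $0<a_i/\omega_i\le h_z$. Call $z$ *active* if $T_z$ meets $F'_x$ for some $x\in Z$. The capacity constraints imply
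$$\frac{v(Z)}8\le12\sum_{z\text{ active}}\ \sum_{i\in T_z\cap N:\ a_i\le h_z\omega_i}y_ia_i\le12\sum_{z\text{ active}}\int_0^{h_z}M(T_z,t)\,dt.\tag{13}$$

Next we find capacity in $S'$ to pay for this demand. For an active $z$, let
$$E_z=\{i\in S'\cap(T_z\cup T'_z):\ \mu_i\ge15\cdot7^s\}.$$
All of $T_z\cup T'_z$ lies within distance $15\cdot7^s$ of some $x\in Z$. The facilities of $S'\cap(T_z\cup T'_z)$ outside $E_z$ therefore satisfy $c_{xi}+\mu_i<\lambda_x$. By (4), their total $\omega$-weight is less than 120.

For $0<t\le h_z$, add the inequalities (11) for $T_z$ and $T'_z$, and use $M(T'_z,t)\ge1/96$. This gives
$$2\eta\,\omega(E_z[t])\ge\frac{M(T_z,t)}4+\frac1{384}-\frac1{768}-240\eta\ge\frac{M(T_z,t)}4 .$$
Because $\int_0^{h_z}\omega(E_z[t])\,dt\le a(E_z)$, inequality (13) yields $v(Z)\le768\eta\sum_{z\text{ active}}a(E_z)$. Also, $\lambda_x\le14\mu_i$ for all $x\in Z$ and $i\in E_z$. Hence
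$$\sum_{x\in Z}v_x\lambda_x\le14\cdot768\,\eta\sum_{z\text{ active}}\ \sum_{i\in E_z}a_i\mu_i .$$

It remains to sum over the groups. Since $\lambda\in\Lambda$, every $i\in E_z$ has $15\cdot7^s\le\lambda_i<225\cdot7^s$. A facility thus occurs at no more than two scales. At each scale it occurs in at most one cell and one core for each of the two vectors $\omega$. It is counted at most eight times, and $8\cdot14\cdot768\,\eta\le1/120$. This proves (12). □

To update $y$, we need scenarios that account for the cost of $S$, however rare they are.

**Lemma 5.** *Given $S\subseteq F$, one can decide in polynomial time whether $C(S)=0$. If $C(S)>0$, one can draw a scenario $X$ with probability $\Pr[X]\,Q(b^0-U_S)/C(S)$ in expected polynomial time. One can also estimate $C(S)$ within a factor of 2, with exponentially small error probability, in expected polynomial time.*

*Proof.* Let $\mathcal C_t$ be the set of components of the graph that joins points at distance at most $t$. Define
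$$\hat Q(b)=\int_0^\infty\sum_{T\in\mathcal C_t}b(T)^+\,dt .$$
Every transport moves at least $\sum_{T\in\mathcal C_t}b(T)^+$ units farther than $t$. Conversely, match demand to capacity within components as $t$ grows. Exactly that many units remain unmatched at time $t$, and a unit matched at time $t$ travels at most $|V|t$. Thus $\hat Q\le Q\le|V|\hat Q$. There are at most $2|V|$ distinct components, so
$$\hat Q(b^0-U_S)=\sum_T\tau_T\Big(b^0(T)-\sum_{i\in S\cap T}u_iX_i\Big)^+$$
with computable coefficients $\tau_T\ge0$. Terms with $b^0(T)\le0$ are omitted.

Fix $T$, and number the facilities of $S\cap T$ as $1,\dots,l$. Let $\mathrm{up}(\cdot)$ round a positive number up to an integer power of $1+1/(n+1)$, with $\mathrm{up}(0)=0$. On the integers $t\le b^0(T)$, define
$$H_0(t)=\mathrm{up}(t^+),\qquad H_k(t)=\mathrm{up}\big(p_kH_{k-1}(t)+q_kH_{k-1}(t-u_k)\big).$$
Each $H_k$ is nondecreasing and takes polynomially many values. Its breakpoints can be computed from those of $H_{k-1}$ by binary search. The number $H^T=H_l(b^0(T))$ lies between the expected shortage in $T$ and $e$ times that expectation. Hence $H=\sum_T\tau_TH^T$ satisfies $C(S)/|V|\le H\le e\,C(S)$. This decides whether $C(S)=0$.

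If $H>0$, one trial proceeds as follows.

1. Choose $T$ with probability $\tau_TH^T/H$, and set $t=b^0(T)$.
2. For $k=l,\dots,1$, set $X_k=0$ with probability $p_kH_{k-1}(t)/H_k(t)$, set $X_k=1$ with probability $q_kH_{k-1}(t-u_k)/H_k(t)$, and otherwise reject. After each choice, replace $t$ by $t-u_kX_k$.
3. Continue with probability $t^+/H_0(t)$, and otherwise reject. Draw the remaining $X_i$ from their original distributions.
4. Accept with probability $Q(b^0-U_S)/(|V|\hat Q(b^0-U_S))$.

The probabilities telescope, and the trial returns $X$ with probability $\Pr[X]\,Q(b^0-U_S)/(|V|H)$. Its acceptance probability is $C(S)/(|V|H)\ge1/(e|V|)$. Repeating until acceptance gives the sample, and the frequency of acceptance gives the estimate. □

**Phase 3**

- If $C(S)=0$, stop. Otherwise, draw $X$ by Lemma 5 and put $b=b^0-U_B$.
- Choose $W\in\{W_0,\dots,W_{m-1}\}$ to maximize $16^{-W}P_W(b,12y)$. Compute $\pi$ by Theorem 1, and set $\pi_i=0$ for $i\in B$.
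- Obtain $\pi'$ by rounding $\pi$ down to multiples of $1/(8n)$. Replace $y$ by the Euclidean projection of $y+\pi'/(4n)$ onto $\mathcal Y$.

**Lemma 6.** *Condition on $y$ and $S$. If $C(S)>5\cdot10^6\,\mathrm{OPT}$, then Phase 3 decreases $\|y-\mathbf 1_O\|^2$ by at least $1/(16n)$ in expectation.*

*Proof.* Fix a state of $B$, and let $b=b^0-U_B$. Put $C_b=\mathbb E\,Q(b-U_{S'})$, where the expectation is over the facilities of $N$. We have $Q(b)\le\sum_jd_jr_j$ and $\sum_\ell2^{-W_\ell}<1$. For the chosen $W$, Theorem 2, Lemma 4, and (10) therefore give
$$C_b\le128\cdot840\cdot16^{-W}P_W(b,12y)+\mathrm{OPT}.$$
Theorem 1, applied to $O\setminus B$, now gives
$$C_b\,(1-\pi(O))^+\le537{,}600\;\mathbb E\,Q(b-U_{O\setminus B})+\mathrm{OPT}.$$

Average this inequality over the true distribution of $b$. Phase 3 draws $b$ with probability $\Pr[b]\,C_b/C(S)$. With the expectation now taken over that draw,
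$$C(S)\,\mathbb E(1-\pi(O))^+\le537{,}600\;C(B\cup O)+\mathrm{OPT}\le6\cdot10^5\,\mathrm{OPT}.$$
It follows that $\mathbb E\pi(O)\ge7/8$ and $\mathbb E\pi'(O)\ge3/4$. On the other hand, $\langle\pi',y\rangle\le1/2$.

Since $\mathbf 1_O\in\mathcal Y$, projection does not increase the distance to $\mathbf 1_O$. The expected change in squared distance is thus at most
$$\frac2{4n}\Big(\frac12-\frac34\Big)+\frac n{16n^2}=-\frac1{16n}.\qquad\square$$

The complete algorithm runs $128n^2$ iterations for each trial budget $\Gamma$. It also records the candidate $\{i:f_i=0\}$. It then estimates the total cost of every candidate by Lemma 5 and returns the one with the smallest estimate.

**Theorem 3.** *Consider the CRFLP with metric costs, splittable demand, and independent failures. The algorithm runs in expected polynomial time. With probability at least $3/4$, it returns a set $S$ with*
$$f(S)+C(S)\le O(\log(L+2))\cdot\mathrm{OPT}.$$
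*If $p_i<p_k$ implies $u_i\ge u_k$, the bound is $O(1)\cdot\mathrm{OPT}$ for every $L$. The hidden constants are absolute.*

*Proof.* If $\mathrm{OPT}=0$, the candidate $\{i:f_i=0\}$ is optimal, and Lemma 5 recognizes its zero cost. Suppose that $\mathrm{OPT}>0$, and consider the correct budget. By Phase 1 and Lemma 3, every candidate of this run has
$$f(S)\le6\Gamma/\eta\le12f(O)/\eta .$$

Initially $\|y-\mathbf 1_O\|^2\le n$. By Lemma 6, the expected number of iterations before the first candidate with $C(S)\le5\cdot10^6\,\mathrm{OPT}$ is at most $16n^2$. Such a candidate is therefore recorded with probability at least $7/8$. All estimates are within a factor of 2 with probability at least $7/8$, and the final choice then loses a factor of at most 4. The resulting ratio is $O(1/\eta)=O(\log(\bar L+2))$.

Each phase takes expected time polynomial in the lengths of the input and of $y$. The projection subtracts a multiple of $f$ and clips the coordinates to $[0,1]$. One iteration therefore multiplies the common denominator of $y$ by at most $32n^2\max\{1,\sum_if_i^2\}$, so the length of $y$ remains polynomial. □

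The cases listed in §1 follow. With one failure probability, together with any number of facilities that never fail, we have $L\le2$. Instances with equal capacities are aligned, and the URFLP is obtained by setting every capacity to the total demand. In general, $L\le2+\log_2\log_2\max\{2,1/p_{\min}\}$, which gives the triply logarithmic bound.

## 5. Conclusions

We have shown that metric facility location with hard capacities, splittable demand, and independent failures has a constant-factor approximation algorithm when either the failure probabilities or the capacities are uniform. When both vary, the ratio is at most logarithmic in the number of reliability classes.

It remains open whether an absolute constant is possible in general. Theorems 1 and 2 do not depend on $L$. The dependence enters only in Lemma 3, where one rounding must respect a capacity order for each reliability threshold. Reducing the constants is a second question. It may also be worthwhile to test the inequalities of Theorem 1 in exact methods, because each comes from one small linear program.

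Some restriction on correlations is necessary. With an arbitrary list of scenarios, an instance with a single client already contains set cover: the facilities are the sets and the scenarios are the elements. Spatially limited correlations, partial losses of capacity, and limits on reassignment are natural next models.
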